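\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:}}{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}{\mathrm{br}}

\begin{document}

\title{Reconstruction on Trees:\\ Sharp Exponential Moments and Tails of Linear Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Run a finite-state Markov chain $(\xi_v)$ down the $b$-ary tree. Let $\nu$ be an eigenvector of its transition matrix with real eigenvalue $\lambda$, where $|\lambda|<1<b\lambda^2$. Peres and Roch showed that the root estimator
\[
S_n=(b\lambda)^{-n}\sum_{|x|=n}\nu_{\xi_x}
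\]
is sub-Gaussian, uniformly in $n$. We determine its moment-generating function up to a constant factor and its tail probabilities up to a polynomial factor, uniformly in $n$. In particular, $\sup_n\E e^{\zeta S_n}$ is comparable to $\exp(|\zeta|^\alpha H(\zeta))$, where $\alpha=\ln b/\ln|b\lambda|<2$ and $H$ is positive and log-periodic. We prove that $H$ is nonconstant for every binary channel, and for every channel once $b$ is large. On arbitrary trees we give matching upper and lower bounds for all weighted linear estimators. For $p\ge2$, it follows that the threshold for bounded exponential moments of the $p$-th power is $\br\cdot|\lambda|^p=1$, where $\br$ is the branching number.
\end{abstract}

\section{Introduction}

The model and the results come first. A comparison with earlier work and an application follow them.

\paragraph{Basic setup.}
Let $T$ be the infinite $b$-ary tree, $b\ge2$, with root $\rho$. Write $|v|$ for the depth of a vertex, $v^-$ for its parent, and $L_n=\{v:|v|=n\}$. Fix an irreducible aperiodic stochastic matrix $M$ on $[k]=\{1,\dots,k\}$, with stationary law $\pi$, and an even integer $r\ge2$ such that all entries of $M^r$ are positive. Suppose that $\lambda\in\R$ and $\nu\in\R^k$ satisfy
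\[
M\nu=\lambda\nu,\qquad 0<|\lambda|<1,\qquad \sum_i\pi_i\nu_i^2=1.
\]
Under $\PP_i$ the root has state $\xi_\rho=i$, and each child of a vertex in state $j$ draws its state independently from row $j$ of $M$. Put $\sigma_v=\nu_{\xi_v}$ and $q=b\lambda$.

Unless stated otherwise, $c$ and $C$ are positive finite constants that depend only on $(M,\nu,b)$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

\paragraph{Reconstruction.}
To estimate $\sigma_\rho$ from the states on $L_n$, Mossel and Peres~\cite{MP} use
\[
S_n=q^{-n}\sum_{x\in L_n}\sigma_x ;
\]
see also~\cite{KS,EKPS}. Under $\PP_i$ this is a martingale with mean $\nu_i$. In the Kesten--Stigum phase $b\lambda^2>1$ it is bounded in $L^2$, and we call its limit $S_\infty$. For $0\le n\le\infty$ set
\[
\Gamma_n^i(\zeta)=\E_i e^{\zeta S_n}.
\]
The main theorem of Peres and Roch~\cite{PR} states that, in this phase,
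\begin{equation}\label{eq:PR}
\Gamma_n^i(\zeta)\le e^{\nu_i\zeta+C\zeta^2}\qquad\text{for all } n,\ i,\ \zeta.
\end{equation}
They deduce that $\sup_n\E_ie^{\zeta S_n^2}<\infty$ for small $\zeta$. In~\cite{PR}, $M$ is irreducible and $\lambda$ is its second eigenvalue. The only such case left out here is $\lambda=-1$, where $S_n=\sigma_\rho$.

\paragraph{Main results.}
For $b\lambda^2>1$ define the conjugate exponents
\[
\alpha=\frac{\ln b}{\ln|b\lambda|}\in(1,2),\qquad
\beta=\frac{\ln b}{\ln(1/|\lambda|)}\in(2,\infty).
\]

\begin{theorem}[Sharp Exponential Moments]\label{thm:mgf}
Let $b\lambda^2>1$.
\begin{enumerate}
\item[(a)] For all $r<n\le\infty$, $i\in[k]$ and $\zeta\in\R$,
\[
\ln\Gamma_n^i(\zeta)-\nu_i\zeta\asymp\min\{\zeta^2,\ |\zeta|^\alpha,\ |\lambda|^{-n}|\zeta|\},
\]
where the last term is omitted if $n=\infty$. The upper bound holds for all $n\ge0$.
\item[(b)] There are convex functions $\Lambda_n:\R\to[0,\infty)$, $0\le n\le\infty$, with $\Lambda_{n+1}(q\zeta)=b\Lambda_n(\zeta)$, such that
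\[
\Gamma_n^i(\zeta)\asymp e^{\Lambda_n(\zeta)}\qquad(r\le n\le\infty,\ i\in[k],\ \zeta\in\R).
\]
The function $\Lambda=\Lambda_\infty$ satisfies $0\le\Lambda(\zeta)-\Lambda_n(\zeta)\le C\zeta^2(b\lambda^2)^{-n}$ and
\[
\Lambda(\zeta)=|\zeta|^\alpha H(\zeta),
\]
where $H$ is continuous and positive on $\R\setminus\{0\}$ and $H(q\zeta)=H(\zeta)$.
\end{enumerate}
\end{theorem}

So for no channel does the exponent in (\ref{eq:PR}) have the right order at large $\zeta$. Part (b) controls $\Gamma_n^i$ itself, rather than its logarithm, up to a constant factor. This precision gives sharp tails. Let
\[
I_n(t)=\sup_{\zeta\in\R}\{\zeta t-\Lambda_n(\zeta)\},\qquad I=I_\infty .
\]
By Theorem~\ref{thm:mgf},
\begin{equation}\label{eq:I}
I_{n+1}(t)=bI_n(\lambda t),\qquad I_n(t)\ge I(t)\asymp|t|^\beta .
\end{equation}

\begin{theorem}[Tails]\label{thm:tail}
Let $b\lambda^2>1$. For all $r\le n\le\infty$, $i\in[k]$ and $t\ge2$,
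\[
t^{-C}e^{-I_n(t)}\le\PP_i(S_n\ge t)\le Ce^{-I_n(t)}.
\]
For $n=\infty$ the upper bound improves to $Ct^{-\beta/2}e^{-I(t)}$.
\end{theorem}

The last statement shows that the lower bound must lose a power of $t$. Left tails are obtained by replacing $\nu$ with $-\nu$.

\begin{corollary}\label{cor:square}
Let $b\lambda^2>1$ and $i\in[k]$. Then $\sup_n\E_ie^{\zeta S_n^2}$ is finite for every $\zeta\in\R$, and
\[
\ln\sup_n\E_ie^{\zeta S_n^2}\asymp\zeta^{\beta/(\beta-2)}\qquad(\zeta\ge1).
\]
For $p>0$, there is a $\zeta>0$ with $\sup_n\E_ie^{\zeta|S_n|^p}<\infty$ if and only if $b|\lambda|^p\ge1$.
\end{corollary}

The periodic factor $H$ cannot be replaced by a constant.

\begin{theorem}[Oscillation]\label{thm:osc}
Let $b\lambda^2>1$.
\begin{enumerate}
\item[(a)] Suppose that $\nu$ takes only two values (for instance, $k=2$), or that $b$ exceeds a constant $b_0(M,\nu)$. Then $H$ is not constant on $(0,\infty)$, and neither $\zeta^{-\alpha}\ln\Gamma^i_\infty(\zeta)$ nor $t^{-\beta}\ln\PP_i(S_\infty\ge t)$ has a limit at $+\infty$.
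\item[(b)] Suppose that $\nu$ takes only two values. Then $\Lambda$ is real-analytic on $(0,\infty)$ with $\Lambda''>0$. There are constants $A_i\in(0,\infty)$ such that, as $\zeta\to\infty$ and $t\to\infty$,
\[
\Gamma_\infty^i(\zeta)\sim A_ie^{\Lambda(\zeta)},\qquad
\PP_i(S_\infty\ge t)\sim\frac{A_i\,e^{-I(t)}}{\zeta_t\sqrt{2\pi\Lambda''(\zeta_t)}},
\]
where $\Lambda'(\zeta_t)=t$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:mgf}(a) is a special case of an estimate that needs no symmetry. Take any finite rooted tree, with a channel $M_v$ on the edge into $v$, in one of two settings:
\begin{enumerate}
\item[(H)] $M_v=M$ for all $v$.
\item[(G)] $M_v=e^{\tau_vQ}$ with $\tau_v\ge\tau>0$, where $Q$ is an irreducible rate matrix and $\nu$ is a real eigenvector of $Q$ with nonzero eigenvalue.
\end{enumerate}
In both, $M_v\nu=\lambda_v\nu$ for some $\lambda_v$. Given real weights $w_x$ on the vertices, let
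\[
S=\sum_xw_x\sigma_x,\qquad
a_v=\sum_{x\succeq v}w_x\prod_{v\prec y\preceq x}\lambda_y,\qquad
\Delta_v=\sigma_v-\lambda_v\sigma_{v^-},
\]
where $x\succeq v$ means that $x$ is $v$ or a descendant of $v$. Let $V_i$ be the set of $v\ne\rho$ with $\PP_i(\Delta_v\neq0)>0$.

\begin{theorem}[General Trees]\label{thm:gen}
For all $i\in[k]$ and $\zeta\in\R$,
\[
\ln\E_ie^{\zeta S}-a_\rho\nu_i\zeta\asymp\sum_{v\in V_i}\min\{\zeta^2a_v^2,\ |\zeta a_v|\}.
\]
The constants depend only on $(M,\nu)$ in setting (H), and only on $(Q,\nu,\tau)$ in setting (G). The set $V_i$ contains every $v$ with $|v|>r$ in (H), and every $v\neq\rho$ in (G).
\end{theorem}

Now let $\mathcal T$ be an infinite, locally finite rooted tree without leaves, with the channel $M$ on each edge. A \emph{cutset} is a finite set of vertices that meets every infinite ray from the root exactly once. The branching number~\cite{Lyons} is
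\[
\br(\mathcal T)=\sup\Big\{\kappa>0:\ \inf_{\text{cutsets }\Pi}\ \sum_{v\in\Pi}\kappa^{-|v|}>0\Big\}.
\]
An \emph{unbiased linear estimator} is a sum $\widehat S_n=\sum_{|x|=n}w_x\sigma_x$ with real weights satisfying $\lambda^n\sum_xw_x=1$.

\begin{corollary}\label{cor:br}
Let $p\ge2$. If $\br(\mathcal T)|\lambda|^p>1$, there are unbiased linear estimators with $\sup_n\E_ie^{\zeta|\widehat S_n|^p}<\infty$ for all $\zeta>0$ and all $i$. If $\br(\mathcal T)|\lambda|^p<1$, every sequence of unbiased linear estimators has $\E_ie^{\zeta|\widehat S_n|^p}\to\infty$ for all $\zeta>0$ and all $i$.
\end{corollary}

We leave open whether $H$ is nonconstant in all cases, and the exact polynomial factor in Theorem~\ref{thm:tail} when $\nu$ takes more than two values.

\paragraph{Related results.}
The closest extension of (\ref{eq:PR}) is due to Roch~\cite[Proposition~2]{Roch}. For flow-weighted estimators on binary trees, in setting (G) with $Q$ reversible, he bounds the left side in Theorem~\ref{thm:gen} by a multiple of $\zeta^2\sum_va_v^2$. Gaussian concentration for Lipschitz functions of tree-indexed chains is proved by Bitseki Penda, Escobar-Bach and Guillin~\cite{BEG} and by Shriver~\cite{Shriver}. All these bounds are quadratic in $\zeta$. Ban, Lai and Wu~\cite{BLW} prove a Cram\'er theorem for sample means on regular trees. It gives logarithmic asymptotics on the scale that corresponds here to $t\asymp|\lambda|^{-n}$. The expression in Theorem~\ref{thm:gen} is familiar from sums of independent signs; compare Montgomery-Smith~\cite{MS}. Using flows as weights comes from~\cite{EKPS,MP}.

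The exponent $\alpha$ was found by M\"uller-Hartmann and Zittartz~\cite{MZ} in the zero-field singularity of the free energy of the ferromagnetic Ising model on the Cayley tree. Chio, He, Ji and Roeder~\cite{CHJR} study that model through complex dynamics. They prove that its Lee--Yang measure is not absolutely continuous, which is closely related to the symmetric ferromagnetic case of Theorem~\ref{thm:osc}(a).

Log-periodic asymptotics are classical for the \emph{nonnegative} martingale limit of a branching process with bounded offspring; see Harris~\cite{Harris}, Biggins and Bingham~\cite{BB} and, for several types, Jones~\cite{Jones}. Exact single-type tails are obtained in~\cite{FW,AD}, and the oscillation is studied in~\cite{CG}. Our definition of $\Lambda$ follows Harris, and the saddle-point step for Theorem~\ref{thm:osc}(b) is of the kind used in that literature. Those results concern the Perron eigenvalue, whose martingale is constant in our model. For general $M$ we do not know that $\Lambda$ is differentiable, so the lower bound in Theorem~\ref{thm:tail} rests instead on an inequality for Cram\'er transforms (Lemma~\ref{lem:conv}).

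\paragraph{Motivation.}
In phylogenetics, the correlation between two ancestral nodes is estimated by averaging, over $\ell$ independent sites, the product of the linear estimators at those nodes~\cite{PR,Roch}. The corollary in~\cite{PR} bounds the probability that this average deviates from its mean by $t\ge1$ by $2e^{-c\ell t}$. Corollary~\ref{cor:square}, with the Cauchy--Schwarz and Chernoff inequalities, improves this to $2e^{-c\ell t^{\beta/2}}$. Corollary~\ref{cor:br} shows how light the tails can be made by choosing weights on an irregular tree. It places the Kesten--Stigum threshold, $p=2$, in a one-parameter family.

\paragraph{Organization.}
Section~\ref{sec:proof} treats exponential moments, tails and oscillation in turn, and ends with the two corollaries.

\section{Proof}\label{sec:proof}

\subsection{Exponential moments}

We start in the setting of Theorem~\ref{thm:gen}. Put $D=\max_j\nu_j-\min_j\nu_j$ and $\phi(s)=\min\{s^2,|s|\}$. Expanding $\sigma_x=\lambda_x\sigma_{x^-}+\Delta_x$ along the path to the root gives
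\begin{equation}\label{eq:dec}
S=a_\rho\sigma_\rho+\sum_{v\ne\rho}a_v\Delta_v .
\end{equation}
In (H), let $\varepsilon$ be the smallest entry of $M^r$. In (G), let $\varepsilon$ be the smallest entry of $e^{\tau Q}$ and take $r=1$. In both cases, a product of at least $r$ consecutive channels has all entries at least $\varepsilon$.

\begin{lemma}\label{lem:tilt}
With $s_v=\E_i\Delta_v^2$,
\[
\frac{\varepsilon}{2^{r+2}D^2}\sum_{v\in V_i}s_v\,\phi(D\zeta a_v)
\le\ln\E_ie^{\zeta S}-a_\rho\nu_i\zeta
\le\sum_{v\in V_i}\phi(D\zeta a_v).
\]
\end{lemma}
\begin{proof}
Reveal the states in breadth-first order. Given the past, $\Delta_v$ is centered and lies in an interval of length $D$. Hoeffding's lemma and the bound $|\Delta_v|\le D$ give
\begin{equation}\label{eq:hoef}
\E[e^{s\Delta_v}\mid\text{past}]\le e^{\phi(Ds)}.
\end{equation}
With (\ref{eq:dec}), this proves the upper bound.

For the lower bound, set $\theta_v=\frac12\,\mathrm{sgn}(\zeta a_v)\min\{|\zeta a_v|,1/D\}$ and
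\[
\widetilde M_v(j,l)=M_v(j,l)\big(1+\theta_v(\nu_l-\lambda_v\nu_j)\big).
\]
These matrices are stochastic and $\widetilde M_v\ge M_v/2$ entrywise. Started from $i$, they define a law $\widetilde\PP$ with density $\prod_v(1+\theta_v\Delta_v)$ with respect to $\PP_i$. For every vertex $u$ and state $j$,
\[
\widetilde\PP(\xi_u=j)\ge2^{-r}\varepsilon\,\PP_i(\xi_u=j).
\]
Indeed, if $|u|<r$ we compare the channels along the whole path to $u$. If $|u|\ge r$, the last $r$ channels show that the left side is at least $2^{-r}\varepsilon$.

Let $W_v(j)$ be the variance of $\nu$ under row $j$ of $M_v$. Then $\widetilde\E\Delta_v=\theta_v\tilde s_v$, where $\tilde s_v=\widetilde\E W_v(\xi_{v^-})\ge2^{-r}\varepsilon s_v$. By Jensen's inequality and $\ln(1+x)\le x$,
\[
\ln\E_ie^{\zeta S}-a_\rho\nu_i\zeta
\ge\sum_{v\neq\rho}\widetilde\E\big[\zeta a_v\Delta_v-\ln(1+\theta_v\Delta_v)\big]
\ge\sum_{v\neq\rho}\tilde s_v\,\theta_v(\zeta a_v-\theta_v).
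\]
Finally, $\theta_v(\zeta a_v-\theta_v)\ge\frac12|\theta_v\zeta a_v|=\phi(D\zeta a_v)/(4D^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Since $\phi(Ds)\asymp\phi(s)$, it remains to bound $s_v$ from below on $V_i$. In (G), $W_v(j)\ge\varepsilon D^2/2$ for all $v\ne\rho$ and $j$. In (H), $W_v=W$ does not depend on $v$, and
\[
\sum_j\pi_jW(j)=1-\lambda^2,\qquad s_v=(M^{|v|-1}W)_i .
\]
Hence $s_v\ge\varepsilon(1-\lambda^2)$ for $|v|>r$. For $|v|\le r$, the number $s_v$ lies in a finite set determined by $(M,\nu)$, and it is positive when $v\in V_i$.
\end{proof}

From now until the proof of Corollary~\ref{cor:br}, the tree is $b$-ary and $b\lambda^2>1$. For $S=S_n$ we have $a_v=q^{-|v|}$ when $|v|\le n$. Let $\mathcal F_n$ be generated by the states at depth at most $n$. By (\ref{eq:dec}), (\ref{eq:hoef}) and Jensen's inequality, for $n\le n'$,
\begin{equation}\label{eq:inc}
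1\le\E_i\big[e^{\zeta(S_{n'}-S_n)}\mid\mathcal F_n\big]\le e^{\delta_n\zeta^2},
\qquad\delta_n=D^2\sum_{m>n}(b\lambda^2)^{-m}.
\end{equation}
In particular $(e^{\zeta S_n})_n$ is uniformly integrable. So (\ref{eq:inc}) extends to $n'=\infty$, and $\Gamma_n^i$ converges to $\Gamma_\infty^i$, which is an entire function. Conditioning on $\mathcal F_m$ gives
\begin{equation}\label{eq:branch}
\Gamma_{n+m}^i(q^mz)=\E_i\prod_{v\in L_m}\Gamma_n^{\xi_v}(z)\qquad(z\in\C,\ 0\le n\le\infty).
\end{equation}

Write $\gamma_n^i=\ln\Gamma_n^i$ and $\bar\gamma_n=\max_i\gamma_n^i$, and define $K$ by
\[
e^{-K}=\min_{i,j}\PP_i(\xi_v=j\text{ for all }v\in L_r).
\]
Let $M_*$ be the least positive entry of $M$. Making all vertices follow one path of length $r$ from $i$ to $j$ shows that
\begin{equation}\label{eq:K}
K\le(b+\dots+b^r)\ln(1/M_*)\le2(b^r-1)\ln(1/M_*).
\end{equation}

\begin{lemma}\label{lem:free}
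For $0\le n\le\infty$, the limit $\Lambda_n(\zeta)=\lim_{m\to\infty}b^{-m}\gamma^i_{n+m}(q^m\zeta)$ exists and does not depend on $i$. It satisfies
\[
\bar\gamma_n-\frac K{b^r-1}\le\Lambda_n\le\bar\gamma_n .
\]
If $n\ge r$, then $|\gamma_n^i-\Lambda_n|\le K$ for every $i$.
\end{lemma}
\begin{proof}
By (\ref{eq:branch}), the sequence $u_m=b^{-m}\bar\gamma_{n+m}(q^m\zeta)$ is nonincreasing. Restricting the expectation in (\ref{eq:branch}) to the event that all of $L_r$ carries one maximizing state gives the first inequality in
\[
b^r\bar\gamma_n(\zeta)-K\le\gamma_{n+r}^i(q^r\zeta)\le b^r\bar\gamma_n(\zeta).
\]
This holds for all $n$, $i$ and $\zeta$. It implies $u_{m+r}\ge u_m-Kb^{-m-r}$, so $u_m$ has a limit in $[u_0-K/(b^r-1),u_0]$. It also implies $\bar\gamma_n-K\le\gamma_n^i\le\bar\gamma_n$ for $n\ge r$. All the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
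(a) By Theorem~\ref{thm:gen}, and a limit if $n=\infty$,
\[
c\sum_{m=r+1}^n d_m\le\gamma_n^i(\zeta)-\nu_i\zeta\le C\sum_{m=1}^nd_m,
\qquad d_m=\min\{\zeta^2(b\lambda^2)^{-m},\ |\zeta||\lambda|^{-m}\}.
\]
Since $d_{m+1}\asymp d_m$, the two sums are comparable for $n>r$. The terms grow geometrically while $|q|^m\le|\zeta|$ and decay geometrically afterwards, so the sum is comparable to its largest term. That term has order $\zeta^2$ if $|\zeta|\le1$, order $|\zeta|^\alpha$ if $1\le|\zeta|\le|q|^n$, and order $|\lambda|^{-n}|\zeta|$ if $|\zeta|\ge|q|^n$. In each range this is the stated minimum.

(b) Take $\Lambda_n$ from Lemma~\ref{lem:free}, which gives $\Gamma_n^i\asymp e^{\Lambda_n}$. Convexity, the scaling relation and $\Lambda_n(0)=0$ follow from the definition. By Jensen's inequality, $b^{-m}\gamma_{n+m}^i(q^m\zeta)\ge\lambda^m\nu_i\zeta$, so $\Lambda_n\ge0$. By (\ref{eq:inc}),
\[
0\le b^{-m}\big(\gamma_\infty^i-\gamma_{n+m}^i\big)(q^m\zeta)\le b^{-m}q^{2m}\delta_{n+m}\zeta^2=\delta_n\zeta^2,
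\]
so
\begin{equation}\label{eq:close}
0\le\Lambda(\zeta)-\Lambda_n(\zeta)\le\delta_n\zeta^2 .
\end{equation}
Finally, $|q|^\alpha=b$. Hence $H(\zeta)=\Lambda(\zeta)/|\zeta|^\alpha$ satisfies $H(q\zeta)=H(\zeta)$, and part (a) with $n=\infty$ gives $H\asymp1$.
\end{proof}

\subsection{Tails}

The Cram\'er transform of a random variable $X$ is $J(t)=\sup_\theta\{\theta t-\ln\E e^{\theta X}\}$. The constant in the next lemma does not depend on the law of $X$, which allows us to apply it at every depth.

\begin{lemma}\label{lem:conv}
Let $X$ take finitely many values and have Cram\'er transform $J$. Let $X_1,\dots,X_N$ be independent copies of $X$, with $N\ge1$. Then for all $t\in\R$,
\[
\E\exp\big\{-J\big((N+1)t-X_1-\dots-X_N\big)\big\}\ge(10N)^{-N-1}e^{-(N+1)J(t)}.
\]
\end{lemma}
\begin{proof}
If $t$ is outside the convex hull of the support, the right side is $0$. If $t$ is an endpoint of that hull, then $\PP(X=t)=e^{-J(t)}$, and the event $X_1=\dots=X_N=t$ gives the claim.

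Otherwise, choose $\theta$ so that the law of $X$ tilted by $e^{\theta X}$ has mean $t$. Let $Y$ be distributed as $X-t$ under the tilted law. It is centered and nondegenerate, with Cram\'er transform
\[
\widetilde J(y)=J(t+y)-J(t)-\theta y .
\]
Let $\Sigma=Y_1+\dots+Y_N$ be a sum of independent copies of $Y$. The original law has density $e^{-\theta Y-J(t)}$ with respect to the tilted one. So the left side in the lemma equals
\[
\E\, e^{-J(t-\Sigma)-\theta\Sigma-NJ(t)}=e^{-(N+1)J(t)}\,\E\, e^{-\widetilde J(-\Sigma)}.
\]
Put $\eta=1/(10N)$ and write $\{\widetilde J\le\ln(1/\eta)\}=[-y_-,y_+]$, where $0<y_\pm<\infty$. It suffices to show that
\begin{equation}\label{eq:stay}
\PP(-y_+\le\Sigma\le y_-)\ge\eta^N .
\end{equation}
Chernoff's inequality and the convexity of $\widetilde J$ give $\PP(Y\le-y)\le\eta^{y/y_-}$ for $y>y_-$. Therefore
\begin{equation}\label{eq:Ytail}
\PP(Y<-y_-)\le\eta,\qquad\int_{y_-}^\infty\PP(Y\le-y)\,dy\le\eta y_-,
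\end{equation}
and likewise on the right. There are two cases.
\begin{enumerate}
\item Suppose that $\PP(Y\le0)$ and $\PP(Y\ge0)$ are both at least $2\eta$. Then $Y$ falls in each of $[-y_-,0]$ and $[0,y_+]$ with probability at least $\eta$. For any $x\in[-y_+,y_-]$, one of the intervals $x+[-y_-,0]$ and $x+[0,y_+]$ lies inside $[-y_+,y_-]$. So at each step the partial sum stays in $[-y_+,y_-]$ with conditional probability at least $\eta$. This proves (\ref{eq:stay}).
\item Otherwise we may assume by symmetry that $\PP(Y\le0)<2\eta$. By (\ref{eq:Ytail}), $\E Y^+=\E Y^-\le3\eta y_-$. A union bound and Markov's inequality give
\[
\PP(0<\Sigma\le y_-)\ge1-N\PP(Y\le0)-\PP\Big(\sum_jY_j^+>y_-\Big)\ge1-5N\eta=\tfrac12,
\]
which again proves (\ref{eq:stay}).
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:depth}
For all finite $n\ge r$, $i\in[k]$ and $t\in\R$, we have $\PP_i(S_n\ge t)\ge e^{-Cn}e^{-I_n(t)}$.
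\end{lemma}
\begin{proof}
Let $J_n^i$ be the Cram\'er transform of $S_n$ under $\PP_i$. By Lemma~\ref{lem:free},
\[
I_n-K\le J_n^i\le I_n+K.
\]
Let $\kappa_n$ be the largest constant such that $\PP_i(S_n\ge t)\ge\kappa_ne^{-I_n(t)}$ for all $i$ and $t$. It is positive: $S_n$ takes finitely many values, $I_n\ge0$, and $I_n(t)=\infty$ when $t$ exceeds the largest value of $S_n$ under $\PP_i$. So it suffices to prove $\kappa_{n+r}\ge c\kappa_n$.

Put $B=b^r$ and $s=\lambda^rt$. Given that all of $L_r$ is in state $1$, the variable $q^rS_{n+r}$ is a sum of $B$ independent variables $X_l$, each distributed as $S_n$ under $\PP_1$. Since $r$ is even, the event $S_{n+r}\ge t$ then reads $\sum_lX_l\ge Bs$. Conditioning on $X_1,\dots,X_{B-1}$ and using Lemma~\ref{lem:conv},
\begin{align*}
\PP_i(S_{n+r}\ge t)&\ge e^{-K}\kappa_n\,\E\exp\Big\{-I_n\Big(Bs-\sum_{l<B}X_l\Big)\Big\}\\
&\ge e^{-2K}(10B)^{-B}\kappa_n\,e^{-BJ_n^1(s)}\ \ge\ c\kappa_n\,e^{-BI_n(s)}.
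\end{align*}
By (\ref{eq:I}), $BI_n(s)=I_{n+r}(t)$.
\end{proof}

The improved upper bound uses complex arguments.

\begin{lemma}\label{lem:complex}
If $z=\zeta+\ii y$ with $\zeta,y\in\R$ and $|z|\ge1$, then
\[
|\Gamma_\infty^i(z)|\le\Gamma_\infty^i(\zeta)\exp(-cy^2|z|^{\alpha-2}).
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:mgf}(a), $(\gamma_\infty^j)''(0)>0$ for all $j$. So on some disc $|z|\le\varepsilon_0<1$, each $\gamma_\infty^j$ is holomorphic with $\mathrm{Re}\,(\gamma_\infty^j)''\ge2c$. On that disc, Taylor's formula in the imaginary direction gives $|\Gamma_\infty^j(\zeta+\ii y)|\le\Gamma_\infty^j(\zeta)e^{-cy^2}$.

For $|z|\ge1$, take the least $m$ with $|q^{-m}z|\le\varepsilon_0$. Applying the local bound to the $b^m$ factors in (\ref{eq:branch}) gives $|\Gamma_\infty^i(z)|\le\Gamma_\infty^i(\zeta)\exp(-cb^mq^{-2m}y^2)$. Finally, $b^mq^{-2m}\asymp|z|^{\alpha-2}$.
\end{proof}

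\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Since $\Lambda_n\ge0=\Lambda_n(0)$, the supremum defining $I_n(t)$ can be taken over $\zeta\ge0$. Chernoff's inequality and Theorem~\ref{thm:mgf}(b) then give the first upper bound.

For the lower bound we cut the tree at depth $O(\ln t)$. Let $\zeta_*=C_1t^{\beta-1}$, with $C_1$ so large that $\Lambda(\zeta_*)\ge\zeta_*t+3$ for all $t\ge2$. This is possible because $\Lambda(\zeta_*)\ge cC_1^\alpha t^\beta$. Let $m\ge r$ be the least integer with $\delta_m\zeta_*^2\le1$. Then $m\le C\ln t$, so Lemma~\ref{lem:depth} settles the case $n\le m$.

Let $n>m$. By (\ref{eq:inc}), $\PP_i(S_n-S_m<-2/\zeta_*\mid\mathcal F_m)\le e^{-1}$. Hence
\[
\PP_i(S_n\ge t)\ge\tfrac12\,\PP_i(S_m\ge t+2/\zeta_*)\ge\tfrac12\,e^{-Cm}e^{-I_m(t+2/\zeta_*)}.
\]
The concave function $\zeta\mapsto\zeta(t+2/\zeta_*)-\Lambda_m(\zeta)$ vanishes at $0$. By (\ref{eq:close}), it is at most $\zeta t-\Lambda(\zeta)+3$ on $[0,\zeta_*]$. It is therefore nonpositive at $\zeta_*$, and so also beyond $\zeta_*$. Thus
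\[
I_m(t+2/\zeta_*)\le I(t)+3\le I_n(t)+3,
\]
which proves the lower bound.

Finally, let $\zeta\ge1$, $y=\zeta^{1-\alpha/2}s$ and $z=\zeta+\ii y$. We have $\int_\R e^{zt}\PP_i(S_\infty\ge t)\,dt=\Gamma_\infty^i(z)/z$, and Fourier inversion gives
\begin{equation}\label{eq:inv}
\PP_i(S_\infty\ge t)=\frac{\Gamma_\infty^i(\zeta)e^{-\zeta t}}{2\pi\zeta^{\alpha/2}}
\int_\R\frac{\Gamma_\infty^i(z)}{\Gamma_\infty^i(\zeta)}\,e^{-\ii yt}\,\frac\zeta z\,ds .
\end{equation}
To justify this, apply Lemma~\ref{lem:complex} separately for $|y|\le\zeta$ and $|y|>\zeta$. It bounds the integrand in modulus by $\exp(-c\min\{s^2,|s|^\alpha\})$, uniformly in $\zeta\ge1$. So (\ref{eq:inv}) holds for almost every $t$, and by left-continuity for every $t$.

Let $\zeta_t$ maximize $\zeta t-\Lambda(\zeta)$. From $\zeta_tt\ge I(t)$ and $\zeta_tt\ge\Lambda(\zeta_t)$ we get $\zeta_t\asymp t^{\beta-1}$, that is, $\zeta_t^\alpha\asymp t^\beta$. For large $t$, (\ref{eq:inv}) with $\zeta=\zeta_t$ gives the bound $Ct^{-\beta/2}e^{-I(t)}$. For bounded $t$ the first upper bound suffices.
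\end{proof}

\subsection{Oscillation}

In the next two lemmas, $\nu$ takes two values $\nu_+>\nu_-$. The conditional law of $\sigma_v$ given $\xi_{v^-}$ is then determined by its mean $\lambda\sigma_{v^-}$. So $(\sigma_v)$ is itself an irreducible aperiodic two-state chain on $T$, and we may take the state space to be $\{+,-\}$.

Write $\Gamma^\pm=\Gamma_\infty^\pm$. By (\ref{eq:branch}),
\[
\Gamma^j(qz)=\big(M_{j+}\Gamma^+(z)+M_{j-}\Gamma^-(z)\big)^b .
\]
Since $\det M=\lambda\ne0$, a common zero of $\Gamma^+$ and $\Gamma^-$ at $qz$ forces one at $z$, and in the limit one at $0$. So there is no common zero. The meromorphic function $R=\Gamma^+/\Gamma^-$ has $R(0)=1$ and $R'(0)>0$. It satisfies $R(qz)=f(R(z))$, where
\[
f(x)=\mu(x)^b,\qquad\mu(x)=\frac{M_{++}x+M_{+-}}{M_{-+}x+M_{--}} .
\]
In the language of complex dynamics~\cite{Milnor}, $R$ is the Poincar\'e function of $f$ at the repelling fixed point $1$.

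To treat both signs of $\lambda$ together we use $h=f\circ f$, and write $h^m$ for its $m$-th iterate. The map $h$ is strictly increasing from $[0,\infty]$ into itself, with $h(1)=1$ and $h'(1)=q^2$. Moreover $h(\infty)<\infty$, because $M_{+-},M_{-+}>0$ and $M_{++},M_{--}$ are not both zero. The denominator of $h$ is
\[
G(x)=\big[M_{-+}(M_{++}x+M_{+-})^b+M_{--}(M_{-+}x+M_{--})^b\big]^b .
\]
It is positive on $(0,\infty)$, its zeros are poles of $h$, and
\begin{equation}\label{eq:G}
R(q^2z)=h(R(z)),\qquad\Gamma^-(q^2z)=\Gamma^-(z)^{b^2}G(R(z)).
\end{equation}

\begin{lemma}\label{lem:g}
The map $h$ has an attracting fixed point $x_*\in(1,\infty)$ whose basin contains $(1,\infty)$. The function
\[
g(x)=\sum_{m\ge0}b^{-2m-2}\ln G(h^m(x))
\]
is real-analytic on $(1,\infty)$. For $\zeta>0$ we have $R(\zeta)>1$ and
\begin{equation}\label{eq:rep}
\Lambda(\zeta)=\ln\Gamma^-(\zeta)+g(R(\zeta)).
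\end{equation}
\end{lemma}
\begin{proof}
We use a standard argument with the Schwarzian derivative $\mathcal S$. The function $\psi(u)=\ln\mu(e^u)$ satisfies $0<|\psi'|<1$. The chain rule for $\mathcal S$, applied to $e^{\psi(u)}=\mu(e^u)$, gives $\mathcal S\psi=((\psi')^2-1)/2<0$. So $F(u)=\ln h(e^u)=b\psi(b\psi(u))$ has negative Schwarzian, which means that $(F')^{-1/2}$ is strictly convex.

Now $F(0)=0$, $F'(0)>1$, and $F$ is bounded above. So $F$ has a least positive fixed point $u_*$, and $F'(u_1)=1$ for some $u_1\in(0,u_*)$. By convexity, $F'<1$ on $(u_1,\infty)$. Hence $u_*$ is attracting and is the only positive fixed point. As $F$ is increasing, all positive orbits converge to it. Put $x_*=e^{u_*}$.

Each point of $(1,\infty)$ has a complex neighborhood whose iterates under $h$ all stay close to a compact subinterval of $(1,\infty)$. There $\ln G$ is holomorphic and bounded, so $g$ is analytic. The inequality $R(\zeta)>1$ holds for small $\zeta>0$, and then for all $\zeta>0$ by (\ref{eq:G}). Iterating (\ref{eq:G}) in the definition of $\Lambda$ gives (\ref{eq:rep}).
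\end{proof}

\begin{lemma}\label{lem:nopower}
There is no $a>0$ such that $\Lambda(\zeta)=a\zeta^\alpha$ for all $\zeta>0$.
\end{lemma}
\begin{proof}
Suppose there is. We continue $g'$ analytically until it becomes regular at $1$, which will contradict (\ref{eq:rep}). The definition of $g$ gives
\begin{equation}\label{eq:fe}
b^2g'=G'/G+h'\cdot(g'\circ h)\qquad\text{on }(1,\infty).
\end{equation}

\emph{Step 1: an inverse of $R$ on $\Omega=\C\setminus[0,\infty)$.}
Let $R^{-1}$ be the local inverse of $R$ with $R^{-1}(1)=0$, defined on a small disc about $1$. Let $\mathcal D$ be the open upper half of that disc. On $\mathcal D$, the maps $\chi_m(x)=R(q^{-2m}R^{-1}(x))$ satisfy $h^m\circ\chi_m=\mathrm{id}$ and tend to $1$.

The critical values of $f$ are $0$ and $\infty$, so those of $h^m$ lie in $[0,\infty]$. As $\Omega$ is simply connected, $\chi_m$ extends to an inverse branch of $h^m$ on $\Omega$. It omits $[0,\infty]$, because $h$ maps that set into itself. By the theorems of Montel and Vitali, $\chi_m\to1$ locally uniformly on $\Omega$.

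Consider a connected, relatively compact open subset of $\Omega$ that meets $\mathcal D$. For large $m$, the function $q^{2m}R^{-1}\circ\chi_m$ is defined on this set and agrees with $R^{-1}$ on the part in $\mathcal D$. These functions patch together to a holomorphic $Z$ on $\Omega$ with $R\circ Z=\mathrm{id}$.

Since $1\notin\Omega$, the function $Z$ has no zeros. Since $R\circ Z$ is finite, neither has $\Gamma^-\circ Z$. So $aZ^\alpha-\ln\Gamma^-(Z)$ has a holomorphic branch on $\Omega$. By (\ref{eq:rep}), we can choose the branch that continues $g$ from the upper side of a short interval $(1,1+\epsilon)$.

\emph{Step 2: $g'$ extends to $\C\setminus[0,1]$.}
Since $1<h(\infty)<\infty$, the right side of (\ref{eq:fe}) is holomorphic on some set $\{|x|>x_0\}$ with $x_0>1$. So $g'$ is holomorphic on the union $\mathcal N$ of this set and of small discs, disjoint from $[0,1]$, centered at the points of $(1,\infty)$. The set $\mathcal N\cap\Omega$ is connected, because the two sides of $(1,\infty)$ are joined through $\{|x|>x_0\}$. By the identity theorem, $g'$ agrees on $\mathcal N\cap\Omega$ with the derivative of the function from Step 1. Hence $g'$ extends holomorphically to $\mathcal N\cup\Omega=\C\setminus[0,1]$.

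\emph{Step 3: $g'$ extends across $1$.}
Let $U$ be the complement of $[0,1]$ in the Riemann sphere. We claim that $h^{-1}(U)$ is connected. The $f$-preimage of a domain containing $0$ or $\infty$ is connected: each component maps onto the domain, while $0$ and $\infty$ have one preimage each. This applies to $U$. It also applies to $f^{-1}(U)$, since one of $f(0),f(\infty)$ lies in $(1,\infty]$. This proves the claim.

Also $h^{-1}(U)\subset U$, because $h([0,1])\subset[0,1]$. So (\ref{eq:fe}) holds throughout $h^{-1}(U)$, away from $\infty$ and the poles of $h$.

The critical values $0,\infty,f(0),f(\infty)$ of $h$ all differ from $1$. So $1$ has $b^2$ simple preimages, and only one of them lies in $[0,\infty]$. Pick a preimage $x_1\in\Omega$, and let $\chi$ be the local inverse of $h$ with $\chi(1)=x_1$. For real $x>1$ close to $1$, equation (\ref{eq:fe}) at the point $\chi(x)$ reads
\[
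g'(x)=\chi'(x)\,\big(b^2g'-G'/G\big)(\chi(x)).
\]
The right side is holomorphic in a full neighborhood of $1$. By (\ref{eq:rep}), $a\zeta^\alpha$ then extends holomorphically across $\zeta=0$. This is impossible, since $1<\alpha<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
(a) If $\nu$ takes two values, $H$ is nonconstant by Lemma~\ref{lem:nopower}. For general $\nu$, let $\bar\nu=\max_j\nu_j$, which is positive because $\sum_j\pi_j\nu_j=0$. Lemma~\ref{lem:free}, (\ref{eq:inc}) and (\ref{eq:K}) give
\[
|\Lambda(\zeta)-\bar\nu\zeta|\le2\ln(1/M_*)+\frac{D^2\zeta^2}{b\lambda^2-1}\qquad(\zeta>0).
\]
Fix $M$, $\nu$ and $s\in(0,1)$, and let $b\to\infty$. Then $\Lambda(b^s)/b^s\to\bar\nu$ and $b^{\alpha-1}\to1/|\lambda|$. So $H(b^s)\to\bar\nu|\lambda|^s$. In particular $H(b^{1/3})\ne H(b^{2/3})$ for all large $b$.

If $I(t)/t^\beta$ were constant on $(0,\infty)$, Legendre duality would make $H$ constant there. So in both cases the multiplicatively periodic functions $H(\zeta)$ and $I(t)/t^\beta$ are nonconstant. The claims about limits follow from Theorems~\ref{thm:mgf} and~\ref{thm:tail}.

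(b) By Lemma~\ref{lem:g}, $R$ maps a complex neighborhood of $[1,q^2]$ into a compact subset of the basin of $x_*$. By (\ref{eq:G}), $R(z)\to x_*$ uniformly as $z\to\infty$ in a thin sector about the positive axis. So (\ref{eq:rep}) extends $\Lambda$ holomorphically to the far part of the sector, and $\Lambda(q^2z)=b^2\Lambda(z)$ extends it to the whole sector. Uniformly as $z\to\infty$ there,
\begin{equation}\label{eq:sector}
\Gamma^\pm(z)e^{-\Lambda(z)}\to A_\pm,\qquad A_-=e^{-g(x_*)},\quad A_+=x_*A_- .
\end{equation}

For $z=\zeta+\ii y$ in the sector, apply Lemma~\ref{lem:complex} at $q^{2m}z$, take logarithms, divide by $b^{2m}$ and let $m\to\infty$. This gives $\mathrm{Re}\,\Lambda(z)\le\Lambda(\zeta)-cy^2|z|^{\alpha-2}$, so $\Lambda''(\zeta)>0$. By scaling, $\omega(\zeta):=\zeta^{2-\alpha}\Lambda''(\zeta)\asymp1$, and $|\Lambda'''(z)|\le C|z|^{\alpha-3}$ in a narrower sector.

Now take $\zeta=\zeta_t$ in (\ref{eq:inv}). For fixed $s$, as $t\to\infty$,
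\[
\Lambda(z)-\Lambda(\zeta_t)-\ii yt=-\tfrac12\omega(\zeta_t)s^2+O(\zeta_t^{-\alpha/2}).
\]
By (\ref{eq:sector}), the integrand in (\ref{eq:inv}) differs from $e^{-\omega(\zeta_t)s^2/2}$ by $o(1)$. By dominated convergence, the integral is $\sqrt{2\pi/\omega(\zeta_t)}+o(1)$. This gives the stated tail asymptotics.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Theorem~\ref{thm:mgf}(a) and Chernoff's inequality give $\PP_i(|S_n|\ge t)\le Ce^{-ct^\beta}$ for all $n$ and $t\ge0$. So $\sup_n\E_ie^{c_0|S_n|^\beta}<\infty$ for some $c_0>0$. This covers all $p\le\beta$, that is, all $p$ with $b|\lambda|^p\ge1$. Young's inequality
\[
\zeta x^2\le c_0|x|^\beta+C\zeta^{\beta/(\beta-2)}\qquad(\zeta>0)
\]
gives the upper bound for $S_n^2$.

Conversely, Fatou's lemma and Theorem~\ref{thm:tail} give
\[
\sup_n\E_ie^{\zeta|S_n|^p}\ge\E_ie^{\zeta|S_\infty|^p}\ge\exp(\zeta t^p-Ct^\beta)\qquad(\zeta>0,\ t\ge2).
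\]
For $p>\beta$, let $t\to\infty$. For $p=2$ and large $\zeta$, take $t=(\zeta/2C)^{1/(\beta-2)}$. For $p=2$ and bounded $\zeta\ge1$, use $\E_ie^{S_\infty^2}>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:br}]
Primes denote conjugate exponents. In this proof, constants may also depend on the tree and on the parameters chosen, but not on $n$.

Suppose $\br(\mathcal T)|\lambda|^p>1$. Choose $s>p$ and $\kappa$ with $|\lambda|^{-s}<\kappa<\br(\mathcal T)$. By the max-flow min-cut theorem (see~\cite{Lyons}), there is a unit flow $\Psi$ from the root to infinity with $0\le\Psi(v)\le C\kappa^{-|v|}$. Take $w_x=\lambda^{-n}\Psi(x)$ for $|x|=n$. Then $a_v=\lambda^{-|v|}\Psi(v)$ for $|v|\le n$. Since $\Psi$ sums to $1$ on each level,
\[
\sum_v|a_v|^{s'}\le C\sum_{m\ge0}|\lambda|^{-ms'}\kappa^{-m(s'-1)}
=C\sum_{m\ge0}(\kappa|\lambda|^s)^{-m(s'-1)}<\infty .
\]
As $1<s'<2$, we have $\phi(x)\le|x|^{s'}$. Theorem~\ref{thm:gen} gives $\ln\E_ie^{\zeta\widehat S_n}\le\nu_i\zeta+C|\zeta|^{s'}$. Hence $\PP_i(|\widehat S_n|\ge t)\le Ce^{-ct^s}$, and the first claim follows because $s>p$.

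Now suppose $\br(\mathcal T)|\lambda|^p<1$. Assume that, for some $i$ and $\zeta_0>0$, the sequence $\E_ie^{\zeta_0|\widehat S_n|^p}$ is bounded along a subsequence. Along it, Young's inequality and Theorem~\ref{thm:gen} give
\[
\sum_{|v|>r}\phi(\zeta a_v)\le C\zeta^{p'}\qquad(\zeta\ge1).
\]
So the vertices with $|v|>r$ all have $|a_v|\le C$, and for each $j\ge0$ at most $C2^{jp'}$ of them have $|a_v|\ge2^{-j}$. Choose $s\in(1,p)$ with $\br(\mathcal T)|\lambda|^s<1$. Since $s'>p'$, summing over $j$ gives $\sum_{|v|>r}|a_v|^{s'}\le C$.

By the choice of $s$, there are cutsets $\Pi$ for which $\sum_{v\in\Pi}|\lambda|^{s|v|}$ is arbitrarily small. Once this sum is below $|\lambda|^{sr}$, all of $\Pi$ lies at depth greater than $r$. Take $n$ in the subsequence beyond the depth of $\Pi$. By H\"older's inequality,
\[
1=\lambda^n\sum_{|x|=n}w_x=\sum_{v\in\Pi}a_v\lambda^{|v|}
\le C\Big(\sum_{v\in\Pi}|\lambda|^{s|v|}\Big)^{1/s},
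\]
with $C$ independent of $\Pi$. This is a contradiction.
\end{proof}

\begin{thebibliography}{EKPS00}

\bibitem[AD17]{AD}
R.~Abraham and J.-F. Delmas.
Asymptotic properties of expansive Galton--Watson trees.
arXiv:1712.04650, 2017.

\bibitem[BB93]{BB}
J.~D. Biggins and N.~H. Bingham.
Large deviations in the supercritical branching process.
{\em Adv. Appl. Probab.}, 25:757--772, 1993.

\bibitem[BEG15]{BEG}
S.~V. Bitseki Penda, M.~Escobar-Bach, and A.~Guillin.
Transportation cost-information and concentration inequalities for bifurcating Markov chains.
arXiv:1501.06693, 2015.

\bibitem[BLW24]{BLW}
J.-C. Ban, G.-Y. Lai, and Y.-L. Wu.
Hausdorff dimensions of irreducible Markov hom tree-shifts.
arXiv:2401.05320, 2024.

\bibitem[CG13]{CG}
O.~Costin and G.~Giacomin.
Oscillatory critical amplitudes in hierarchical models and the Harris function of branching processes.
{\em J. Stat. Phys.}, 150:471--486, 2013.

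\bibitem[CHJR18]{CHJR}
I.~Chio, C.~He, A.~L. Ji, and R.~K.~W. Roeder.
Limiting measure of Lee--Yang zeros for the Cayley tree.
arXiv:1806.00403, 2018.

\bibitem[EKPS00]{EKPS}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman.
Broadcasting on trees and the Ising model.
{\em Ann. Appl. Probab.}, 10:410--433, 2000.

\bibitem[FW09]{FW}
K.~Fleischmann and V.~Wachtel.
On the left tail asymptotics for the limit law of supercritical Galton--Watson processes in the B\"ottcher case.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 45:201--225, 2009.

\bibitem[Har48]{Harris}
T.~E. Harris.
Branching processes.
{\em Ann. Math. Statist.}, 19:474--494, 1948.

\bibitem[Jon04]{Jones}
O.~D. Jones.
Large deviations for supercritical multitype branching processes.
{\em J. Appl. Probab.}, 41:703--720, 2004.

\bibitem[KS66]{KS}
H.~Kesten and B.~P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
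{\em Ann. Math. Statist.}, 37:1463--1481, 1966.

\bibitem[Lyo90]{Lyons}
R.~Lyons.
Random walks and percolation on trees.
{\em Ann. Probab.}, 18:931--958, 1990.

\bibitem[Mil06]{Milnor}
J.~Milnor.
{\em Dynamics in One Complex Variable}, third edition.
Princeton University Press, 2006.

\bibitem[Mon90]{MS}
S.~J. Montgomery-Smith.
The distribution of Rademacher sums.
{\em Proc. Amer. Math. Soc.}, 109:517--522, 1990.

\bibitem[MP03]{MP}
E.~Mossel and Y.~Peres.
Information flow on trees.
{\em Ann. Appl. Probab.}, 13:817--844, 2003.

\bibitem[MZ74]{MZ}
E.~M\"uller-Hartmann and J.~Zittartz.
New type of phase transition.
{\em Phys. Rev. Lett.}, 33:893--897, 1974.

\bibitem[PR11]{PR}
Y.~Peres and S.~Roch.
Reconstruction on trees: exponential moment bounds for linear estimators.
{\em Electron. Commun. Probab.}, 16:251--261, 2011. arXiv:0908.2056.

\bibitem[Roc11]{Roch}
S.~Roch.
Phase transition in distance-based phylogeny reconstruction.
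arXiv:1108.5781, 2011.

\bibitem[Shr19]{Shriver}
C.~Shriver.
Concentration of broadcast models on trees.
arXiv:1908.08121, 2019.

\end{thebibliography}

\end{document}
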